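# THE EVALUATION COMPLEXITY OF COMPOSITE NONSMOOTH OPTIMIZATION WITH JACOBIANS AND WITH HESSIANS OF THE LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

We determine how many evaluations a deterministic algorithm needs to find an $\varepsilon$-stationary point of $h(f(x))$. Here $h$ is a known convex Lipschitz function, $f$ has bounded and Lipschitz continuous second derivatives, the dimensions are unrestricted, and stationarity is measured by the reduction of the linearized objective on the unit ball. If each evaluation gives $f$, its Jacobian and the Hessian of the Lagrangian at any one multiplier, then the worst case number is of exact order $\varepsilon^{-5/3}$. If it gives only $f$ and its Jacobian, then the exact order is $\varepsilon^{-11/6}$. Both exceed the corresponding orders for smooth functions.

*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Stationary Points, Evaluation Complexity, Lower Bounds.

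## 1. Introduction

Trust region algorithms for composite nonsmooth functions go back to Fletcher [7, 8] and Yuan [19]. They address the problem

$$\min_{x\in\mathbb R^n}\ F(x)\equiv h(f(x)), \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is smooth. Let $J(x)$ be the Jacobian of $f$. At an iterate $x_k$ the trial step solves

$$\min_{\|d\|\le\Delta_k}\ h(f(x_k)+J(x_k)d)+\tfrac12d^{\mathrm T}B_kd. \tag{1.2}$$

The matrix $B_k$ is either built from first derivatives, or is the Hessian of the Lagrangian

$$G(x,\lambda)=\sum_{i=1}^m\lambda_i\nabla^2f_i(x)$$

at $x_k$ and a multiplier estimate. Yuan [19] measures stationarity by

$$\psi_r(x)=F(x)-\min_{\|d\|\le r}h(f(x)+J(x)d). \tag{1.3}$$

Extending work of Powell [16], he proves that $\liminf\psi_1(x_k)=0$ if the iterates are bounded and $\|B_k\|$ grows at most linearly. In that theory $B_k$ only has to do no harm. His paper closes by asking about fast convergence, and suggests that second order information is needed for it. We study the global form of this question: how quickly can $\psi_1$ be made small with each of the two sources of $B_k$?

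The standard upper bound for obtaining $\psi_1(x)\le\varepsilon$ is $O(\varepsilon^{-2})$ evaluations, see Cartis, Gould and Toint [4] and Grapiglia, Yuan and Yuan [9]. If all $m$ Hessians $\nabla^2f_i$ are placed inside $h$, then $O(\varepsilon^{-3/2})$ evaluations suffice [5]. For a smooth objective with Lipschitz continuous Hessian, the optimal orders are $\varepsilon^{-3/2}$ with second derivatives [2] and $\varepsilon^{-7/4}$ without them [1, 13, 20]. Thus the exponent for (1.1) was known to lie in $[3/2,2]$ with Hessians of the Lagrangian, and in $[7/4,2]$ with Jacobians.

Two related results use other criteria. Hinder and Ye [12] find approximate Fritz John points by solving $O(\varepsilon^{-7/4})$ trust region subproblems in a log barrier method. Hamaguchi, Marumo and Takeda [11] show that first order methods need order $\varepsilon^{-2}$ evaluations on convexly constrained problems if the distance from zero to the subdifferential must be small. That is a stronger requirement than ours.

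Our main results are that the exponent is $5/3$ with Hessians of the Lagrangian and $11/6$ with Jacobians. The principal work lies in the lower bounds of Section 3. They apply to every deterministic algorithm, whatever it does with its information. In particular, no choice of multipliers and no second order correction recovers the order $\varepsilon^{-3/2}$, and no quasi-Newton formula recovers the order $\varepsilon^{-7/4}$, uniformly in the dimensions. Section 4 gives one trust region algorithm that attains both bounds.

All norms are Euclidean or spectral. We write $(h,f)\in\mathcal P$ if $h$ is convex and bounded below, $f$ is twice continuously differentiable, and for all arguments

$$|h(y)-h(y')|\le\|y-y'\|,\qquad F(0)-\inf F\le1, \tag{1.4}$$

$$\|G(x,\lambda)\|\le\|\lambda\|,\qquad \|G(x,\lambda)-G(x',\lambda)\|\le\|\lambda\|\,\|x-x'\|. \tag{1.5}$$

Other constants are reduced to these by scaling $f$ and $h$, which multiplies $\varepsilon$ by a fixed factor. The dimensions are arbitrary, and no constraint qualification is assumed.

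An algorithm knows $n$, $m$, $h$ and $\varepsilon$, and it learns about $f$ through queries.

- A *first order query* at $x$ returns $f(x)$ and $J(x)$.
- A *Lagrangian query* at $(x,\lambda)$, with any $\lambda\in\mathbb R^m$, returns $f(x)$, $J(x)$ and $G(x,\lambda)$.

Each query, and the final output, is a function of the earlier answers. Only queries are counted.

## 2. Stationary points

The function $\psi_r(x)$ is concave in $r$ [19, Lemma 2.1], and $\psi_0(x)=0$. Let $h^*$ be the conjugate of $h$. Its domain lies in the unit ball by (1.4). For $\nu$ in this domain we define

$$\Gamma(y,\nu)=h(y)+h^*(\nu)-\nu^{\mathrm T}y.$$

This function is convex in each argument separately, is 2-Lipschitz in $y$, and vanishes when $\nu\in\partial h(y)$ (see [17]).

**Lemma 2.1.** *For all $x$ and all $\nu\in\operatorname{dom}h^*$,*

$$\psi_1(x)\le\Gamma(f(x),\nu)+\|J(x)^{\mathrm T}\nu\|. \tag{2.1}$$

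**Proof.** Use $h(y)\ge\nu^{\mathrm T}y-h^*(\nu)$ with $y=f(x)+J(x)d$ and $\|d\|\le1$. □

For $\|\lambda\|\le1$ and $e(d)=f(x+d)-f(x)-J(x)d$, condition (1.5) gives

$$\begin{gathered}
\|e(d)\|\le\tfrac12\|d\|^2,\qquad |\lambda^{\mathrm T}e(d)-\tfrac12d^{\mathrm T}G(x,\lambda)d|\le\tfrac16\|d\|^3,\\
\|J(x+d)-J(x)\|\le\|d\|,\qquad \|(J(x+d)-J(x))^{\mathrm T}\lambda-G(x,\lambda)d\|\le\tfrac12\|d\|^2 .
\end{gathered} \tag{2.2}$$

For comparison with our theorems, we verify on the class $\mathcal P$ the known bound of [5].

**Lemma 2.2.** *If each query returns $f$, $J$ and all the Hessians $\nabla^2f_i$, then $O(\varepsilon^{-3/2})$ queries suffice to obtain $\psi_1\le\varepsilon\le1$ on $\mathcal P$.*

**Proof.** Let $t(d)$ be the second order Taylor polynomial of $f$ at $x$, and let $d$ minimize $h(t(d))+\frac13\|d\|^3$. Then $F(x+d)\le F(x)-\frac16\|d\|^3$. Some $\nu\in\partial h(t(d))$ satisfies $t'(d)^{\mathrm T}\nu=-\|d\|d$. Hence (2.1) and (2.2) give $\psi_1(x+d)\le\frac13\|d\|^3+\frac32\|d\|^2$. So each step either achieves $\psi_1\le\varepsilon$ or reduces $F$ by at least $\frac16(\varepsilon/2)^{3/2}$. □

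## 3. Lower bounds for the number of queries

In this section we prove the following theorem.

**Theorem 3.1.** *There are absolute constants $c_*,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Consider a deterministic algorithm that makes either*

(I) *at most $c_*\varepsilon^{-11/6}$ first order queries, or*

(II) *at most $c_*\varepsilon^{-5/3}$ Lagrangian queries.*

*Then there is a problem $(h,f)\in\mathcal P$, with $\|J(0)\|\le1$, for which $\psi_1>\varepsilon$ at every queried point and at the output. The dimensions and the function $h$ depend only on $\varepsilon$ and on the case.*

The difficulty is that (2.1) allows any multiplier with a small value of $\Gamma$, so an example must defeat all such multipliers at once. We use penalties for the constraints $y\ge0$ and $y_{j+1}\ge\kappa y_j^2$, and a concave term that pushes the variables away from zero. The last variable that exceeds $1/(4\kappa)$ can then be increased. Geometrically decreasing changes in the later variables ensure that no linearized constraint increases. The identity of the next variable is hidden among many idle variables, and $\kappa^2$ variables must be found to reduce the objective by a constant.

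Several ingredients have precedents. The adversary argument and the maximum with decreasing offsets come from Nemirovski and Yudin [15]. Smooth gates between stages are used in [2], and quadratic chains that delay first order methods are used in [3, 20]. Our constraints resemble the valleys of the Chebyshev–Rosenbrock functions [10].

We first define one *block* of the example. Let

$$A=400,\qquad P=7A,\qquad R=2P+2,$$

let $\kappa\ge R^2$ be an integer, and put $N=\kappa^2$ and $M=5000AP\kappa^2$. Put $\ell=\lfloor\sqrt\kappa\rfloor$ in case I and $\ell=1$ in case II.

Divide the indices $1,\dots,K$, where $K=(N-2)\ell+2$, into $N$ consecutive *links*. Links $1$ and $N$ have one index each, and the others have $\ell$ indices. Let $i(j)$ and $o(j)$ be the first and last index of link $j$. Put $\omega_i=1$ if $i$ is the first or last index of its link, and $\omega_i=\ell^{-1/2}$ otherwise. Thus $\sum\omega_i^2\le3$ on each link.

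Let $q\ge K$ and $u_1,\dots,u_K\in\mathbb R^q$. For $y\in\mathbb R^q$ write $s_i=u_i^{\mathrm T}y$, and define

$$S(y)=\ell\sum_{j=1}^N\ \sum_{i=i(j)}^{o(j)-1}\Big(\frac{s_i}{\omega_i}-\frac{s_{i+1}}{\omega_{i+1}}\Big)^2,\qquad
\rho(y)=\begin{cases}\big(\sum_{i\le K}s_i^2\big)^{1/2}&\text{in case I},\\ \|y\|&\text{in case II}.\end{cases}$$

In case II we have $S=0$. Let $\xi:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$ and satisfy $\xi''(s)=\min\{s,1\}$ for $s\ge0$, with $\xi'(0)=0$. Then $\xi'\ge0$, $0\le\xi(s)\le s^2/2$, $\xi(1)=1/6$, and $\xi'(s)\ge s/2$ for $s\ge1$. For a parameter $\gamma\in[0,1]$ define

$$\begin{aligned}
a(y)&=\|y\|^2-A\sqrt{1+\rho(y)^2}+PS(y)-6\xi(s_K)-R\gamma(2+\arctan s_1),\\
c(y)&=\kappa\sum_{j=2}^Ns_{o(j-1)}^2\,u_{i(j)}-y,\\
\tilde c(y)&=\begin{cases}0&\text{in case I},\\ -c(y)-2\kappa\sum_{i\le K}s_i^2u_i&\text{in case II}.\end{cases}
\end{aligned} \tag{3.1}$$

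The block consists of the map $g(y)=(a(y),c(y),\tilde c(y),-My)\in\mathbb R^{1+3q}$ and the convex function

$$H(a,c,\tilde c,c^0)=a+P\|c_+\|+P\|\tilde c_+\|+\|c^0_+\|. \tag{3.2}$$

Here $w_+=\max\{w,0\}$ and $w_-=\max\{-w,0\}$, componentwise. For fixed $y$ and $\gamma$ we denote

$$E=H(g(y)),\qquad \bar E(d)=H(g(y)+g'(y)d).$$

The function $\bar E$ is convex and $\bar E(0)=E$. We begin with the case where the $u_i$ are the coordinate vectors $e_i$.

**Lemma 3.2.** *Let $u_i=e_i$ for all $i$, and put*

$$V=S(y)+\|c(y)_+\|+\|\tilde c(y)_+\|,\qquad Q=V+M\|y_-\|+\tfrac12\|y\|^2 .$$

(i) *If $Q\ge22A$, there is a $d$ with $d_K\ge0$, $\|d\|\le\frac14\|y\|$ and $\bar E(d)\le E-Q/8$.*

(ii) *If $Q<22A$ and $\gamma=1$, there is a $d$ with $d_K\ge0$, $\|d\|=32\kappa$ and $\bar E(d)\le E-1$.*

**Proof.** Put $z=y_K$ and $\beta=A/\sqrt{1+\rho(y)^2}$. Let $\Pi$ be the projection onto the first $K$ coordinates in case I, and the identity in case II. The gradient of the first two terms of $a$ is $2y-\beta\Pi y$.

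(i) Let $y'=y-z_+e_K$. We first bound $\rho(y')$ in terms of $V$.

Let $S_j$ be the contribution of link $j$ to $S$, and let $X^2=\sum_{j<N}y_{o(j)}^2$. The Cauchy–Schwarz inequality gives $|y_i/\omega_i-y_{o(j)}|\le\sqrt{S_j}$ for $i$ in link $j$. Therefore

$$\|(y_1,\dots,y_{K-1})\|\le2(X+\sqrt S),\qquad \sum_{j=2}^{N-1}|y_{i(j)}|\le\kappa(X+\sqrt S).$$

Summing the inequalities $\kappa y_{o(j-1)}^2\le(c_{i(j)})_++y_{i(j)}$ over $j=2,\dots,N$, we obtain

$$X^2\le\|c_+\|+X+\sqrt S+z_+/\kappa .$$

Since $X\le(1+X^2)/2$ and $\sqrt S\le S+\frac14$, it follows that $X^2\le1+2(V+\frac14+z_+/\kappa)$. Hence $X\le\frac54+V+z_+/\kappa$.

Further, $z_-\le\|c_+\|\le V$. In case II the coordinates $i>K$ satisfy $c_i=-y_i$ and $\tilde c_i=y_i$, so together they have norm at most $V$. Consequently

$$\rho(y')\le3+6V+2z_+/\kappa. \tag{3.3}$$

From $\kappa y_1^2\le V+|y_2|$ and $\kappa\ge R^2$ we also have

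$$R|y_1|\le\kappa y_1^2+1\le V+\rho(y')+1. \tag{3.4}$$

Take $d=-\frac14y'$ if $z<1$, and $d=-\frac14y'+\frac14ze_K$ if $z\ge1$. Then $d_K\ge0$, $\|d\|\le\frac14\|y\|$, and $y+d\ge\frac34y$ componentwise.

For $i<K$ the linearization of $y_i^2$ equals $\frac12y_i^2$. Hence the linearization of $S$ equals $\frac12S$, and those of $c$ and $-My$ are at most $\frac34c$ and $-\frac34My$.

In case II, the linearization of $\tilde c_i$ equals $\frac34\tilde c_i$ for $i>K$. For $i\le K$ it is at most $\frac34y_i-\kappa y_i^2$, except when $i=K$ and $z>0$, in which case it is at most $z-2\kappa z^2$. Both expressions are at most $1/(4\kappa)$, and $K=\kappa^2$. So the positive part of the linearization of $\tilde c$ has norm at most $\frac34\|\tilde c_+\|+\frac14$.

Along $-\frac14y'$, the terms of $a$ other than $PS$ have derivative at most

$$\tfrac14\big(-2\|y'\|^2+A\rho(y')+R|y_1|\big).$$

If $z\ge1$, their derivative along $\frac14ze_K$ is at most $\frac14(2z^2-6z\xi'(z))\le-\frac14z^2$. Collecting these estimates gives

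$$4(E-\bar E(d))\ge PV-P+M\|y_-\|+2\|y'\|^2+z_+^2-1-A\rho(y')-R|y_1| .$$

Now substitute (3.4) and (3.3), and use $2(A+1)z_+/\kappa\le z_+\le\frac12(1+z_+^2)$. We find

$$4(E-\bar E(d))\ge(P-6A-7)V+M\|y_-\|+\tfrac12\|y\|^2-(P+3A+6)\ge Q-11A,$$

which proves (i).

(ii) Here $\|y\|^2<44A$, so $3\le\beta\le A$. Also $\|y_-\|<22A/M<1$.

Put $\eta_j=(y_{o(j)})_+$, and call link $j$ *large* if $4\kappa\eta_j\ge1$. Let $j_0$ be the last large link, or $j_0=1$ if there is none. Define

$$t_j=0\quad(j<j_0),\qquad t_{j_0}=1,\qquad t_{j+1}=2\kappa\eta_jt_j\quad(j\ge j_0).$$

Let $v_i=\omega_it_j$ for $i$ in link $j$, and let $v_i=0$ for $i>K$. Since $t_{j+1}\le\frac12t_j$ for $j>j_0$, we have $\|v\|\le2(1+4\kappa\eta_{j_0})$. Thus $\|v\|\le16\kappa\eta_{j_0}$ if there is a large link, and $\|v\|\le4$ otherwise.

By construction $v\ge0$, $S'(y)v=0$ and $c'(y)v\le0$. In case II, with $t_0=y_0=0$,

$$(\tilde c'(y)v)_i=t_i-2\kappa y_{i-1}t_{i-1}-4\kappa y_it_i\qquad(i\le K),$$

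and the other components vanish. For $i>j_0$ this is at most $2\kappa(y_{i-1})_-t_{i-1}+4\kappa(y_i)_-t_i$. For $i=j_0$ it is nonpositive if $j_0$ is large, and otherwise it is at most $1+4\kappa(y_1)_-$. So in both cases

$$\|(\tilde c'(y)v)_+\|\le6\kappa\|y_-\|\,\|v\|+\iota,$$

where $\iota=0$ if there is a large link and $\iota=1$ otherwise. Moreover

$$a'(y)v\le-(\beta-2)y^{\mathrm T}v-\frac{Rv_1}{1+y_1^2}\le-\eta_{j_0}+A\|y_-\|\,\|v\|-\iota(P+1),$$

because $v_1=1$ and $|y_1|\le1$ when $\iota=1$. Therefore

$$a'(y)v+P\|(\tilde c'(y)v)_+\|\le\Big(-\frac1{16\kappa}+7P\kappa\|y_-\|\Big)\|v\| .$$

Take $d=32\kappa v/\|v\|$. The function $w\mapsto\|w_+\|$ is monotone and sublinear, so

$$\bar E(d)-E\le-2+32\cdot7\cdot22\,AP\kappa^2/M\le-1 .\qquad\square$$

The function $H$ is not invariant under rotations, so the usual way of hiding the vectors $u_i$ is not available. We shall hide them by small perturbations of coordinate vectors. The next lemma shows that this is harmless even when $\|y\|$ is very large.

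**Lemma 3.3.** *There are an absolute constant $C_0$ and a number $\tau_0(\kappa)\in(0,K^{-1/2}]$, independent of $q$, with the following properties. Suppose that $\|u_i-e_i\|\le\tau\le\tau_0$ for all $i$. Then, for all $y$ and $\gamma\in[0,1]$:*

(i) *if $s_K\le1$, then $E\ge-C_0$;*

(ii) *if $|E|\ge C_0$, there is a $d$ with $d_K\ge0$, $\|d\|^2\le C_0/|E|$ and $\bar E(d)\le E-\frac12$;*

(iii) *if $\gamma=1$, there is a $d$ with $d_K\ge0$, $\|d\|\le32\kappa$ and $\bar E(d)\le E-\frac12$.*

**Proof.** Since $\rho(y)\le2\|y\|$, the condition $s_K\le1$ gives

$$E\ge\|y\|^2-A(1+2\|y\|)-1-4R\ge-A^2-A-1-4R .$$

This proves (i).

Let $Q$ be the quantity of Lemma 3.2, calculated with $u_i=e_i$. Each term of (3.1) that involves the $u_i$ is a function of $(s_1,\dots,s_K)$ with Lipschitz gradient, multiplied by at most one $u_i$. Also $|s_i-y_i|\le\tau\|y\|$. Hence replacing $e_i$ by $u_i$ changes $g(y)$ by at most $C_\kappa\tau(1+\|y\|)^2$, and changes $g'(y)$ by at most $C_\kappa\tau(1+\|y\|)$, where $C_\kappa$ depends only on $\kappa$.

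The steps of Lemma 3.2 satisfy $\|d\|\le32\kappa+\|y\|$, and $\|y\|^2\le2Q$. We can therefore choose $\tau_0$ so that $E$ and $\bar E(d)$ each change by at most $(1+Q)/(100A)$. The reductions in parts (i) and (ii) of Lemma 3.2 then remain at least $Q/16$ and $\frac12$ respectively.

If $Q\ge22A$, multiply the step by $8/Q$. By convexity the new step gives a reduction of at least $\frac12$, and it satisfies $\|d\|^2\le16/Q$. Together with the case $Q<22A$, this proves (iii).

Finally, (3.1) and (3.2) show that $|E|\le C_1(1+Q)$ for an absolute constant $C_1$. Let $C_0\ge(1+22A)C_1$. Then $|E|\ge C_0$ implies $Q\ge22A$ and $16/Q\le32C_1/|E|\le C_0/|E|$. This proves (ii). □

By symmetry, Lemma 3.3 remains true if $e_1,\dots,e_K$ are replaced by any $K$ distinct coordinate vectors.

We now join $L=\kappa^3$ blocks. Let $x=(y^1,\dots,y^L)\in\mathbb R^{Lq}$. Block $k$ has its own vectors $u^k_1,\dots,u^k_K$, which lie within $\tau$ of distinct coordinate vectors. Put $z^k=(u_K^k)^{\mathrm T}y^k$.

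Fix a nondecreasing $C^3$ function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Block $k$ uses the parameter $\gamma_k$, where $\gamma_1=1$ and $\gamma_k=\zeta(z^{k-1})$ for $k>1$. Let $\hat f(x)$ consist of the $L$ block maps. With $D=2C_0+2$, define

$$\hat h(w^1,\dots,w^L)=\max\Big\{-D(L+1),\ \max_{1\le k\le L}\,[H(w^k)-Dk]\Big\}. \tag{3.5}$$

Hats will denote quantities that belong to the problem $(\hat h,\hat f)$. We fix $\tau\le\tau_0$ so small that $132R\kappa\tau\sup\zeta'\le\frac14$.

**Lemma 3.4.** *If $z^L=0$, then $\hat\psi_{33\kappa}(x)\ge\frac14$.*

**Proof.** Let $E_k$ be the value of block $k$, and write $\hat F=\hat F(x)$. Lemma 3.3(i) gives $\hat F\ge-C_0-DL$. So the constant in (3.5) is at most $\hat F-1$.

Call block $k$ *active* if $E_k-Dk>\hat F-1$. The values $E_k$ of any two active blocks differ by more than $D-1>2C_0$. Hence at most one active block has $|E_k|<C_0$. If there is such a block and $k>1$, then

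$$E_{k-1}\le\hat F+D(k-1)<E_k+1-D<-C_0 .$$

By Lemma 3.3(i) this forces $z^{k-1}>1$. Thus $\gamma_k=1$, and we take $d^k$ from Lemma 3.3(iii).

For the other active blocks take $d^k$ from Lemma 3.3(ii), and for inactive blocks take $d^k=0$. Among the active values with $E_k\ge C_0$, the $l$th smallest is at least $lC_0$. The same holds for the moduli of the active values with $E_k\le-C_0$. Therefore $d=(d^1,\dots,d^L)$ satisfies

$$\|d\|^2\le(32\kappa)^2+2(1+\ln L)\le(33\kappa)^2 .$$

It remains to allow for the dependence of $\gamma_k$ on the previous block. This adds

$$-R\,\zeta'(z^{k-1})\,(2+\arctan s_1^k)\,(u_K^{k-1})^{\mathrm T}d^{k-1}$$

to the linearized value of block $k$. The sign condition in Lemma 3.3 gives $(u_K^{k-1})^{\mathrm T}d^{k-1}\ge-33\kappa\tau$, so the added term is at most $\frac14$. Thus, after linearization, every term of the maximum (3.5) is at most $\hat F-\frac14$. □

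**Lemma 3.5.** *There is an absolute constant $C$ such that the functions*

$$f(x)=\frac{\hat f(\kappa x)}{C\kappa^3},\qquad h(w)=\frac{\hat h(C\kappa^3w)}{C^2\kappa^3} \tag{3.6}$$

*satisfy $(h,f)\in\mathcal P$ and $\|J(0)\|\le1$. Moreover, $\psi_1(x)\ge1/(132C^2\kappa^3)$ whenever $z^L$ vanishes at $\kappa x$.*

**Proof.** The function $\hat h$ is convex and bounded below, and its Lipschitz constant is at most $2P$. At the origin every $E_k$ is negative, so $\hat F(0)-\inf\hat F\le DL$. Also $\|\hat J(0)\|=O(M)=O(\kappa^2)$.

List the $LK$ numbers $s_i^k$ in one vector $s$, block after block. The linear map from $x$ to $s$ has norm at most $2$. The function $\lambda^{\mathrm T}\hat f$ is the sum of a linear function and of two further parts.

The first part is a combination of the functions $\|y^k\|^2-A\sqrt{1+\rho(y^k)^2}$, with coefficients of modulus at most $\|\lambda\|$. Its Hessian is block diagonal. The second and third derivatives of $\sqrt{1+\|\cdot\|^2}$ are bounded independently of the dimension.

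The second part is a sum of terms that each depend on at most two consecutive entries of $s$. Each entry occurs in a bounded number of terms, and each term has a coefficient of modulus $O(\|\lambda\|)$. Apart from that coefficient, a term is of one of two kinds. It may be a quadratic whose Hessian is $O(\kappa)$, where we use $\ell/\omega_i^2\le\ell^2\le\kappa$. Otherwise it is a fixed function with a bounded and Lipschitz continuous Hessian. The Hessian of this part with respect to $s$ is tridiagonal, so its norm is at most three times its largest entry. The same applies to differences of such Hessians.

It follows that, for a large enough absolute constant $C\ge\max\{2P,D\}$,

$$\|\hat J(0)\|\le C\kappa^2,\qquad\|\hat G(x,\lambda)\|\le C\kappa\|\lambda\|,\qquad\|\hat G(x,\lambda)-\hat G(x',\lambda)\|\le C\|\lambda\|\,\|x-x'\| .$$

The scaling (3.6) now gives (1.4), (1.5) and $\|J(0)\|\le1$. Finally $\psi_1(x)=\hat\psi_\kappa(\kappa x)/(C^2\kappa^3)$. Concavity in the radius gives $\hat\psi_\kappa\ge\hat\psi_{33\kappa}/33$, so Lemma 3.4 completes the proof. □

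**Proof of Theorem 3.1.** Let $\kappa$ be the largest integer with $132C^2\kappa^3\varepsilon<1$. We have $\kappa\ge R^2$ if $\varepsilon_0$ is small enough. Put $\bar K=LK$ and $q=K+\lceil3\bar K/\tau^2\rceil$. This fixes $n$, $m$ and $h$.

A query to $f$ is equivalent to a query to $\hat f$, so we work with $\hat f$. Number the vectors of all the blocks consecutively as $u_1,\dots,u_{\bar K}$, and number the $s_i$ in the same way. Suppose that the algorithm makes at most $\bar K-2$ queries. We regard its output as one more query, and we repeat this query until there are $\bar K-1$ in all. Let them be $(x_t,\lambda_t)$, with $\lambda_t=0$ in case I.

Take $u_1=e_1$. After query $t$ has been posed, and before it is answered, choose $u_{t+1}$ as follows. In the block to which $u_{t+1}$ belongs, consider the parts of $x_1,\dots,x_t$, and the parts of $\lambda_1,\dots,\lambda_t$ that multiply $c$ and $\tilde c$. These are $3t$ vectors of $\mathbb R^q$. Let $\Pi_t$ be the orthogonal projection onto their span. Since

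$$\sum_{i=1}^q\|\Pi_te_i\|^2\le3t\le3\bar K,$$

some coordinate vector $e_i$ that has not yet been used in this block satisfies $\|\Pi_te_i\|\le\tau$. Set $u_{t+1}=e_i-\Pi_te_i$.

With this rule, every $u_i$ with $i>t$ is orthogonal to the relevant parts of $x_t$ and $\lambda_t$. In particular $s_i=0$ at $x_t$ for all $i>t$. We claim that the answer to query $t$ depends only on $u_1,\dots,u_{t+1}$. Let $i\ge t+2$, so that $s_{i-1}=s_i=0$, and consider the terms that contain $u_i$.

- The terms $s_{i-1}^2u_i$ and $s_i^2u_i$, and the similar term $s_i^2u_{i+1}$, have zero value and zero Jacobian. Their contributions to $\hat G(x_t,\lambda_t)$ also vanish, because the vector that multiplies the square is orthogonal to the corresponding part of $\lambda_t$.
- The terms $\xi(s_i)$, $\zeta(s_{i-1})(2+\arctan s_i)$ and $\zeta(s_i)(2+\arctan s_{i+1})$ vanish together with their first and second derivatives.
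- In case I, $u_i$ does not affect the values or gradients of $S$ and $\rho^2$, and no Hessian is returned. In case II, $S$ and $\rho$ do not involve $u_i$.

This proves the claim. Hence every answer can be given when it is due, and all the answers agree with the function $\hat f$ that is finally obtained.

The last vector $u_{\bar K}$ is orthogonal to the last block of every $x_t$. So $z^L=0$ at all the queried points and at the output, and Lemma 3.5 gives $\psi_1>\varepsilon$ at the corresponding points for $(h,f)$. Finally $\bar K-2\ge\frac12\kappa^5\ell$, and $\kappa$ is of order $\varepsilon^{-1/3}$. Thus $\bar K-2$ is at least a constant multiple of $\varepsilon^{-11/6}$ in case I, and of $\varepsilon^{-5/3}$ in case II. □

## 4. An algorithm that attains the bounds

We now show that neither exponent of Theorem 3.1 can be increased. Let $0<\varepsilon\le10^{-3}$ and

$$\mu=\varepsilon/10,\qquad\Delta=\varepsilon^{2/3}/100,\qquad\theta=10^{-6}\varepsilon^{5/3},\qquad T=\lceil\varepsilon^{-1/6}\rceil .$$

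Then $\Delta^3\le\theta/10$ and $\Delta^4/(4\mu)=\theta/40$. As in [6], we smooth $h$ by a Moreau envelope. The merit function is

$$\Phi(x)=\max_\nu\{\nu^{\mathrm T}f(x)-h^*(\nu)-\mu\|\nu\|^2\}, \tag{4.1}$$

which satisfies $F-\mu\le\Phi\le F$.

Fix an iterate $x$, and let $\lambda$ be the maximizer in (4.1). Write $f=f(x)$, $J=J(x)$ and $B=G(x,\lambda)$. In place of the model in (1.2) we use

$$\phi(d)=p(d)+\tfrac12d^{\mathrm T}Bd,$$

where

$$p(d)=\max_\nu\Big\{\nu^{\mathrm T}(f+Jd)-h^*(\nu)-\mu\|\nu\|^2+\frac\mu2\|\nu-\lambda\|^2\Big\}. \tag{4.2}$$

The expression in braces is $\mu$-strongly concave. Let $\nu(d)$ be its maximizer. Then $p$ is convex and differentiable, with $\nabla p(d)=J^{\mathrm T}\nu(d)$. Also $\nu(0)=\lambda$ and $p(0)=\Phi(x)$.

The last term of (4.2) has the opposite sign to the proximal term of stabilized SQP [18]. It makes the model pessimistic, so that a large change in the multiplier itself guarantees a reduction in $\Phi$.

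**Lemma 4.1.** *For all $d$ and $d'$,*

$$\Phi(x+d)\le\phi(d)-\frac\mu8\|\nu(d)-\lambda\|^2+\frac{\|d\|^3}6+\frac{\|d\|^4}{4\mu}, \tag{4.3}$$

$$\Gamma(f+Jd',\nu(d))\le p(d')-p(d)-\nabla p(d)^{\mathrm T}(d'-d)+3\mu. \tag{4.4}$$

**Proof.** Let $\lambda^+$ be the maximizer in (4.1) at $x+d$. By strong concavity, the expression in braces in (4.2), evaluated at $\lambda^+$, is at most $p(d)-\frac\mu2\|\lambda^+-\nu(d)\|^2$. Hence

$$\Phi(x+d)\le p(d)-\frac\mu2\|\lambda^+-\nu(d)\|^2-\frac\mu2\|\lambda^+-\lambda\|^2+\lambda^{\mathrm T}e(d)+(\lambda^+-\lambda)^{\mathrm T}e(d).$$

The last term is at most $\frac\mu4\|\lambda^+-\lambda\|^2+\|e(d)\|^2/\mu$. Moreover

$$\|\lambda^+-\nu(d)\|^2+\|\lambda^+-\lambda\|^2\ge\tfrac12\|\nu(d)-\lambda\|^2 .$$

So (2.2) gives (4.3).

On the unit ball, the sum of the two quadratic terms in (4.2) lies between $-\mu$ and $2\mu$. Thus

$$h(f+Jd')\le p(d')+\mu,\qquad h^*(\nu(d))\le\nu(d)^{\mathrm T}(f+Jd)-p(d)+2\mu .$$

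Substitution in the definition of $\Gamma$ gives (4.4). □

The algorithm uses $B$ only through products. We define

$$b(w)=\begin{cases}Bw&\text{with Lagrangian queries},\\ (J(x+w)-J)^{\mathrm T}\lambda&\text{with first order queries}.\end{cases}$$

In both cases $\|b(w)\|\le\|w\|$ and $\|b(w)-Bw\|\le\frac12\|w\|^2$.

The initial point is $x=0$. An iteration from $x$ sets $d_0=v_0=0$ and, for $t=0,\dots,T-1$, calculates

$$\begin{aligned}
w_t&=d_t+\tfrac12v_t,\\
d_{t+1}&=\arg\min_{\|d\|\le\Delta}\big\{p(d)+b(w_t)^{\mathrm T}d+\tfrac12\|d-d_t-v_t\|^2\big\},\\
v_{t+1}&=d_{t+1}-d_t .
\end{aligned} \tag{4.5}$$

As soon as $d=d_{t+1}$ satisfies

$$p(0)-p(d)-\tfrac12d^{\mathrm T}b(d)+\frac\mu8\|\nu(d)-\lambda\|^2\ge\theta, \tag{4.6}$$

the next iteration is begun from $x+d$. If (4.6) fails $T$ times, the algorithm stops and returns $x+\bar w$, where $\bar w=T^{-1}\sum_{t<T}w_t$.

The subproblems in (4.5) are convex. The use of undamped momentum with restarts and averaging follows Marumo and Takeda [14] and Li and Lin [13], who treat smooth functions.

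**Lemma 4.2.** *If the algorithm stops, then $\psi_1(x+\bar w)\le\varepsilon$.*

**Proof.** Write $\nu_t=\nu(d_t)$ and $v^*=\max_{t\le T}\|v_t\|$. The failure of (4.6) implies

$$\phi(0)-\phi(d_t)+\frac\mu8\|\nu_t-\lambda\|^2\le1.1\,\theta,\qquad1\le t\le T. \tag{4.7}$$

Since $d_t$ is feasible in (4.5) and $p$ is convex, we have

$$p(d_{t+1})-p(d_t)+(b(w_t)+v_{t+1}-v_t)^{\mathrm T}v_{t+1}\le0 .$$

Now $w_t=\frac12(d_t+d_{t+1})-\frac12(v_{t+1}-v_t)$ and $\|w_t\|\le2\Delta$. With $Z=I-\frac12B\succeq\frac12I$, we deduce

$$\phi(d_{t+1})-\phi(d_t)+(v_{t+1}-v_t)^{\mathrm T}Zv_{t+1}\le2\Delta^2v^* .$$

The term containing $Z$ is at least $\frac12v_{t+1}^{\mathrm T}Zv_{t+1}-\frac12v_t^{\mathrm T}Zv_t$. Summation therefore gives

$$\phi(d_t)+\tfrac14\|v_t\|^2\le\phi(0)+2\Delta^2Tv^*,\qquad0\le t\le T. \tag{4.8}$$

By (4.7) and (4.8), $\frac14(v^*)^2\le1.1\,\theta+2\Delta^2Tv^*$. Because $T\le2\varepsilon^{-1/6}$, we have $2\Delta^2T\le4\cdot10^{-5}\varepsilon^{5/6}$. It follows that

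$$v^*\le\varepsilon^{5/6}/400,\qquad Tv^*\le\Delta/2 .$$

Thus $\|d_t\|\le\Delta/2$, $\|w_t\|\le\Delta$, and the last term of (4.8) is at most $\Delta^3$. Using (4.7) and (4.8) again, we obtain $\frac\mu8\|\nu_t-\lambda\|^2\le1.2\,\theta$, and so $\|\nu_t-\lambda\|\le\varepsilon^{1/3}$.

The trust region bound is inactive, so

$$J^{\mathrm T}\nu_{t+1}+b(w_t)+v_{t+1}-v_t=0. \tag{4.9}$$

Let $\bar\nu=T^{-1}\sum_{t=1}^T\nu_t$. Averaging (4.9) gives $\|J^{\mathrm T}\bar\nu+B\bar w\|\le v^*/T+\frac12\Delta^2$. Hence, by (2.2),

$$\|J(x+\bar w)^{\mathrm T}\bar\nu\|\le v^*/T+\Delta^2+\Delta\|\bar\nu-\lambda\|\le\varepsilon/10. \tag{4.10}$$

Next let $0\le s\le T$ and $1\le t\le T$. From (4.7) and (4.8),

$$p(d_s)-p(d_t)\le\Delta^3+1.1\,\theta+\Delta^2\le2\Delta^2 .$$

From (4.9), $\|\nabla p(d_t)\|\le2\Delta$. So (4.4) gives $\Gamma(f+Jd_s,\nu_t)\le3\mu+4\Delta^2$.

The identity $\sum_{t<T}w_t=\sum_{t<T}d_t+\frac12(d_{T-1}-d_0)$ shows that $\bar w$ is a convex combination of the $d_s$. Since $\Gamma$ is convex in each argument and 2-Lipschitz in the first,

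$$\Gamma(f(x+\bar w),\bar\nu)\le3\mu+5\Delta^2\le\varepsilon/2 .$$

The lemma follows from this bound, (4.10) and Lemma 2.1. □

**Theorem 4.3.** *Let $(h,f)\in\mathcal P$ and $0<\varepsilon\le10^{-3}$. The algorithm returns a point with $\psi_1\le\varepsilon$ after $O(\varepsilon^{-5/3})$ Lagrangian queries, or after $O(\varepsilon^{-11/6})$ first order queries. The constants are absolute. Hence, by Theorem 3.1, these are the exact orders of the worst case number of queries for deterministic algorithms on $\mathcal P$.*

**Proof.** If (4.6) holds, then (4.3) gives

$$\Phi(x)-\Phi(x+d)\ge\theta-\frac{\Delta^3}4-\frac{\Delta^3}6-\frac{\Delta^4}{4\mu}\ge\frac\theta2 .$$

Since $\Phi(0)-\inf\Phi\le2$, there are at most $1+4/\theta$ iterations. An iteration needs two Lagrangian queries, one to calculate $\lambda$ and one to obtain $B$. Alternatively it needs at most $1+2T$ first order queries. Lemma 4.2 completes the proof. □

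## 5. Discussions

The orders for smooth and composite problems with Lipschitz continuous second derivatives can now be compared.

| Information in one query | Smooth objective | Composite objective |
|---|---|---|
| First derivatives | $\varepsilon^{-7/4}$ [13, 20] | $\varepsilon^{-11/6}$ |
| One Hessian of the Lagrangian | $\varepsilon^{-3/2}$ [2] | $\varepsilon^{-5/3}$ |
| All Hessians | $\varepsilon^{-3/2}$ [2] | $\varepsilon^{-3/2}$ [2, 5] |

In the worst case, the Hessian of the Lagrangian is therefore strictly more useful than any matrix built from first derivatives, and strictly less useful than the individual Hessians. The first fact is a global counterpart of the view expressed in [19] that second order information matters. The second is a limitation of the information used by the subproblem (1.2). It persists if each iteration makes any bounded number of extra queries, for instance to correct the step as in [8] or to revise the multipliers.

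Taking $\nu\in\partial h(f(x))$ in Lemma 2.1 shows that $\psi_1(x)\le\operatorname{dist}(0,\partial F(x))$. So the lower bounds also apply to that criterion. The upper bounds are proved only for $\psi_1$, and the results of [11] indicate that this distinction matters.

The dimensions of our examples grow as $\varepsilon$ decreases, and some growth is necessary. Indeed $m$ Lagrangian queries give all the Hessians, so $O(m\varepsilon^{-3/2})$ queries suffice by Lemma 2.2. We have not determined the joint dependence on $m$, $n$ and $\varepsilon$, and we have not tried to make the constants small. The proof of Theorem 3.1 also uses the fact that the queries are deterministic. Whether randomized algorithms can do better remains open.
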